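# Paired Spectra: An optimal perturbation recipe for heterogeneous models

Claude

*Autonomous unpublished manuscript*

## Abstract

Models built from different kinds of layers, such as graph neural networks (GNNs) with persistent homology (PH), call for generalization bounds that are not tied to an architecture. The recipe of Brilliantov, Souza and Garg derives such a bound from a weight-perturbation inequality and three side conditions. We replace it by a bound that holds for every parametric model. Stability is checked only around the learned weights and only on the training sample, in a geometry that may be chosen after training. The cost of a layer pairs the singular values of its weights with those of its sensitivity. We prove that this cost is optimal up to universal constants for every pair of spectra. A multiscale version gives a chaining bound in terms of the observed feature spectra. It needs neither the population features nor the observability condition used in the recent bounds of Li and Xu. As an application, we cover GNNs with persistence whose filtration is learned.

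## 1 Introduction

A graph classifier may combine message passing, a persistence computation, a vectorization layer and a feedforward head. Often the only thing these parts share is that one can estimate how their outputs react to a change of weights. Brilliantov et al. [1], building on Neyshabur et al. [2], showed that such an estimate suffices for a PAC-Bayes bound.

Their recipe needs the estimate for all inputs, treats all directions of a layer alike, and charges each layer its width times a squared Frobenius norm. Later bounds for particular architectures adapt to the spectra of the weights [5, 6] or of the features [7]. The second kind faces a basic obstacle: features that are compressed on the sample need not be compressed on the population. Li and Xu [7] therefore either include population features in their bound or assume a subspace isomorphism, whose verification they leave open.

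We give a recipe that adapts to both spectra at once, applies to any architecture, and uses only the training sample.

Table 1: Overview of the results.

| Result | Statement |
|---|---|
| **Section 3: A general recipe** | |
| Bound for arbitrary models and learned sensitivities | Thm. 1 |
| Strengthening of the recipe of [1] | Cor. 1 |
| Chaining from the training sample alone | Thm. 2, Cor. 2 |
| Matching lower bounds | Thm. 3 |
| **Section 4: Compositional bounds** | |
| Complexities of sub-models add | Lm. 2 |
| GNNs with learnable filtrations | Cor. 4 |

**Our main contributions** are:

(Upper bounds) We remove the hypotheses of the recipe, reduce its complexity term and obtain fast rates. We also prove a multiscale bound with purely empirical distances.

(Lower bounds) We show that the new complexity is optimal for all spectra. It stays optimal when all four hypotheses of [1] are imposed.

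## 2 Preliminaries

This section fixes notation, describes the models and recalls the bound that we improve.

**Notation.** Weights $\mathbf w=(W_1,\dots,W_n)$, with $W_i\in\mathbb R^{p_i\times q_i}$, range over a set $\Theta$ fixed in advance, by default the whole space. Put $h_i=\max\{p_i,q_i\}$ and $h=\max_i h_i$. We write $s_1(W)\ge s_2(W)\ge\cdots$ for singular values, $\|\cdot\|$ for the Euclidean or spectral norm, and $\log_+=\max\{\log,0\}$. The letter $C$ denotes universal constants.

The sample $\mathcal S$ has $m$ i.i.d. points from $\mathcal D$. A measurable loss $\ell_{\mathbf w}$ with values in $[0,1]$ has population mean $L(\mathbf w)$ and sample mean $\hat L(\mathbf w)$. The root mean square over the sample is $\|\cdot\|_{\mathcal S}$.

The margin of a classifier $f_{\mathbf w}$ at $(x,y)$ is $f_{\mathbf w}(x)_y-\max_{j\ne y}f_{\mathbf w}(x)_j$, which is $\sqrt2$-Lipschitz in $f_{\mathbf w}(x)$. The population and sample frequencies of margins at most $\gamma$ are $L_{\mathcal D,\gamma}$ and $\hat L_{\mathcal S,\gamma}$.

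Let $\mathrm{kl}_+(a,b)$ be the Bernoulli relative entropy $\mathrm{kl}(a\|b)$ if $a<b$, and $0$ otherwise. The inequality $\mathrm{kl}_+(a,b)\le x$ implies both $b\le a+\sqrt{x/2}$ and $b\le a+\sqrt{2ax}+2x$.

**Graph neural networks.** A GCN computes $z_i=\psi_i(P_Gz_{i-1}W_i^\top)$ and averages the rows of $z_n$. Here $P_G$ is the symmetrically normalized adjacency matrix with self-loops, so $\|P_G\|\le1$. Each $\psi_i$ acts coordinatewise, is 1-Lipschitz and vanishes at $0$. An MLP is the one-vertex case. On the training graphs, $\zeta$ bounds the norms of the vertex attributes and $d$ bounds the degrees, self-loops included.

**Persistence and PersLay.** A vertex function $g$ yields a diagram $\mathrm{Dg}(G,g)$, consisting of the finite ordinary pairs or of the extended pairs. We keep pairs of length zero. We use one standard property. Each ordering of the vertices determines a list of vertex pairs $(u,v)$, and the diagram is the multiset of points $(g(u),g(v))$ whenever $g$ is nondecreasing in that ordering.

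Gaussian PersLay [17] maps a point $p$ to $(e^{-\|t_j-p\|^2/2\tau^2})_j$, where the $t_j$ are the rows of a learned matrix $W^\varphi$. It then aggregates each coordinate over the diagram. Put $N=1$ for the mean or the $k$-th largest value. For the sum, let $N$ be the largest size of a training diagram.

**The existing recipe.**

**Lemma 1** ([1, Lemma 2]). *Let $T,S_i>0$ be allowed to depend on $\mathbf w$, and let $C_1,C_2>0$ and $\eta_i\in(0,1]$ be fixed. Assume:*

- *(R1) $\sup_x\|f_{\mathbf w}(x)\|\le C_1T$;*
- *(R2) $\sup_x\|f_{\mathbf w+\mathbf u}(x)-f_{\mathbf w}(x)\|\le C_2T\sum_i\|U_i\|/S_i$ whenever all $\|U_i\|\le\eta_iS_i$;*
- *(R3) $\frac1n\sum_i1/S_i\ge T^{-1/n}$;*
- *(R4) $\bar\eta:=\min_i\eta_i\le C_1/(2C_2)$.*

*With $\beta=T\sum_i1/S_i$ and probability at least $1-\delta$,*

$$L_{\mathcal D,0}\le\hat L_{\mathcal S,\gamma}+\mathcal O\Bigg(\sqrt{\frac{\max\{1,\|\mathbf w\|^2\}\beta^2h\log(nh)C_1^2\bar\eta^{-2}+\log\frac m\delta+\log_+\frac1{C_1}}{\gamma^2m}}\Bigg).\tag1$$

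## 3 A general recipe

This section states the recipe, its multiscale version and the lower bounds, and then applies them to standard models. Full proofs are in the appendices.

Let $B=(B_1,\dots,B_n)$ be positive semidefinite matrices of sizes $q_i\times q_i$. A large eigenvalue of $B_i$ marks a direction in which layer $i$ is sensitive. Define the *tolerance set* and its worst training loss by

$$\mathcal N_B(\mathbf w)=\{\mathbf w'\in\Theta:\|(W_i'-W_i)B_i\|\le1\text{ for all }i\},\qquad \hat L^B(\mathbf w)=\sup_{\mathbf w'\in\mathcal N_B(\mathbf w)}\hat L(\mathbf w').$$

For $W\in\mathbb R^{p\times q}$ and a $q\times q$ matrix $B$, put

$$\Phi(W,B)=\sum_{j\le\min\{p,q\}}(p+q-2j+1)\log_+\big(s_j(W)\,s_j(B)\big),\qquad\Phi(W)=\Phi(W,I).$$

Let $c_i=1+1/h_i$ if $B_i$ is a multiple of the identity, and $c_i=6$ otherwise. For a sufficiently large universal $C$, the complexity is

$$\mathcal C(\mathbf w,B)=\sum_{i=1}^n\Big[c_i\,\Phi(CW_i,B_i)+C\log\log\big(3+\|W_i\|+\|B_i\|\big)\Big].$$

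---

**Recipe for arbitrary models**

**Theorem 1.** *For every model and distribution, with probability at least $1-\delta$, simultaneously for all $\mathbf w\in\Theta$ and all $B$,*

$$m\,\mathrm{kl}_+\big(\hat L^B(\mathbf w),L(\mathbf w)\big)\le\mathcal C(\mathbf w,B)+\log\frac1\delta .$$

---

*Proof sketch.* A prior made of products of Gaussian matrices gives a code that describes $W$ to unit spectral accuracy with about $\Phi(CW)$ nats. We use it first on the leading part of $B_i$, and then on $W_i$ in the resulting geometry. Cutting $B_i$ where $s_j(W_i)s_j(B_i)$ drops below a constant makes the first description cost no more than a constant times $\Phi(CW_i,B_i)$. The two descriptions name a cell that contains $\mathbf w$ and lies in $\mathcal N_B(\mathbf w)$. We apply concentration to the element of each cell with the largest population loss, so no stability is needed outside the sample. □

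To compare with Lemma 1, suppose that at $\mathbf w$ and on the training inputs

$$\sqrt2\,\|f_{\mathbf w+\mathbf u}(x)-f_{\mathbf w}(x)\|\le\sum_i\lambda_i\|U_i\|\quad\text{whenever all }\|U_i\|\le r_i.\tag2$$

Condition (R2) gives (2) with $\lambda_i=\sqrt2C_2T/S_i$ and $r_i=\eta_iS_i$. Let $\mathcal R=\{\rho:0<\rho_i\le r_i,\ \sum_i\lambda_i\rho_i\le\gamma\}$.

**Corollary 1.** *With probability at least $1-\delta$, for all $\mathbf w,\lambda,r$ satisfying (2), all $\gamma>0$ and all $\rho\in\mathcal R$,*

$$m\,\mathrm{kl}_+(\hat L_{\mathcal S,\gamma},L_{\mathcal D,0})\le\sum_i\Big[\Big(1+\frac1{h_i}\Big)\Phi\Big(\frac{CW_i}{\rho_i}\Big)+C\log\log\Big(3+\|W_i\|+\frac1{\rho_i}\Big)\Big]+\log\frac1\delta .$$

**Discussion.** Corollary 1 drops (R1), (R3) and (R4), and it needs (R2) only on the sample. Its rate is $1/m$ when the margin error vanishes. Singular values below $\rho_i/C$ are free, and the others are charged logarithmically. For $\gamma\le1$, one choice of $\rho$ already recovers (1); see Appendix D.

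**Using all scales.** Theorem 1 works at one resolution. Let $\mathcal C_{\mathbf w}(\varepsilon)$ be the infimum of $\mathcal C(\mathbf w,B)$ over those $B$ for which $\|\ell_{\mathbf w'}-\ell_{\mathbf w}\|_{\mathcal S}\le\varepsilon$ throughout $\mathcal N_B(\mathbf w)$. It is infinite if there is no such $B$. This quantity is determined by the sample.

**Theorem 2** (Multiscale recipe). *For every model and distribution, with probability at least $1-\delta$, for all $\mathbf w\in\Theta$,*

$$L(\mathbf w)-\hat L(\mathbf w)\le C\inf_{0<\alpha\le1}\Bigg\{\alpha+\int_\alpha^1\sqrt{\frac{\mathcal C_{\mathbf w}(\varepsilon)+\log(2/\delta)}m}\,d\varepsilon\Bigg\}.$$

*Proof sketch.* A chaining increment may be small on the sample and large on a rare event that the sample misses. We therefore clip each increment at a height adapted to its description length. The worst-element argument transfers clipped second moments from the sample to the population. A stopping argument then charges the whole clipping error to the first scale at which the approximation fails. □

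**Corollary 2** (Observed features suffice). *Let $\Theta\subseteq\{\|W_i\|_F\le R_i\text{ for all }i\}$. Suppose positive semidefinite matrices $F_i$, which may depend on $\mathbf w$ and $\mathcal S$, satisfy*

$$\|\ell_{\mathbf w'}-\ell_{\mathbf w}\|_{\mathcal S}\le\sum_i\|(W_i'-W_i)F_i\|_F\quad\text{for all }\mathbf w'\in\Theta.\tag3$$

*Then*

$$\mathcal C_{\mathbf w}(\varepsilon)\le C\sum_i\Big[h_i\sum_j\log_+\frac{CnR_i\,s_j(F_i)}\varepsilon+\log\log\Big(3+R_i+\frac{2nh_i\|F_i\|}\varepsilon\Big)\Big].$$

Consider an MLP or GCN with $\|W_i\|\le a_i$ on $\Theta$ and a loss that is $\mathrm{Lip}$-Lipschitz in the output. Then (3) holds with $F_i=\mathrm{Lip}\cdot\big(\prod_{l>i}a_l\big)\hat\Sigma_i^{1/2}$, where $\hat\Sigma_i$ is the empirical second-moment matrix of the inputs to $W_i$ (Appendix B). We obtain a bound of the form studied in [7], width times effective feature dimension under a chaining integral, with no population quantity and no isomorphism assumption.

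Pairing the spectra gains more. Suppose $s_j(W_i)\le j^{-a}$ and $s_j(F_i)\le j^{-b}$ with $a,b>1/2$. Let $B_i$ have the eigenvectors of $F_i$ and eigenvalues $nj^{1/2-b}\sqrt{1+\log h}/\varepsilon$. On the tolerance set, $\|U_iF_i\|_F\le\|B_i^{-1}F_i\|_F\le\varepsilon/n$. For fixed $n,a,b$, the complexity is then at most $h\,\varepsilon^{-1/(a+b-1/2)}$ up to logarithms. The feature spectrum alone gives $h\,\varepsilon^{-1/b}$.

**Optimality.** Write $\mathbf w\preceq\mathbf w^\circ$ if $s_j(W_i)\le s_j(W_i^\circ)$ for all $i,j$.

**Theorem 3.** *Fix $\mathbf w^\circ$, integers $0\le k<m$ and $\delta\in(0,1/2]$. Put $\Delta=\log\frac1{2\delta\sqrt{8k+1}}$.*

*(a) Fix $B^\circ$ and assume all $h_i\ge2$. For some model and distribution, with probability greater than $\delta$ there are $\mathbf w\preceq\mathbf w^\circ$ and $B$ with the spectra of $B^\circ$ such that $\hat L^B(\mathbf w)\le k/m$ and*

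$$m\,\mathrm{kl}_+\big(k/m,L(\mathbf w)\big)\ge\frac1{16}\sum_i\Phi(W_i^\circ/2,B_i^\circ)+\Delta .$$

*(b) Fix $\lambda_i,r_i,\gamma>0$. For some binary classifier satisfying (R1)–(R4) at all weights and some distribution, the following has probability greater than $\delta$. Some $\mathbf w\preceq\mathbf w^\circ$ satisfies (2) on all inputs, has $\hat L_{\mathcal S,\gamma}\le k/m$, and has*

$$m\,\mathrm{kl}_+(k/m,L_{\mathcal D,0})\ge\inf_{\rho\in\mathcal R}\sum_i\Phi\Big(\frac{W_i^\circ}{C\rho_i}\Big)-n\log4+\Delta .$$

Part (b) matches the coefficients $p+q-2j+1$ in Corollary 1, the division of the margin among layers, and the dependence on training error and confidence. What remains is a constant inside the logarithm, the factors $1+1/h_i$, and the displayed additive terms.

**Applying the recipe to MLPs and GNNs.** Call weights with all $W_i\neq0$ *$\kappa$-stable*, for $\kappa\ge1$, if no training margin moves by more than $\gamma$ when $\sum_i\|U_i\|/\|W_i\|\le1/\kappa$. Put $\bar s_{ij}=s_j(W_i)/\|W_i\|$.

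**Corollary 3.** *With probability at least $1-\delta$, all $\kappa$-stable weights satisfy*

$$m\,\mathrm{kl}_+(\hat L_{\mathcal S,\gamma},L_{\mathcal D,0})\le C\,\Xi+C\sum_i\log\log\big(3+\|W_i\|+\|W_i\|^{-1}\big)+\log\frac1\delta,$$

*where $\Xi$ may be taken to be either of the following, for any $\alpha\in(0,2]$:*

$$\sum_ih_i\sum_j\log_+(Cn\kappa\,\bar s_{ij}),\qquad\frac{\kappa^\alpha}\alpha\Big[\sum_i\Big(h_i\sum_j\bar s_{ij}^{\,\alpha}\Big)^{\frac1{1+\alpha}}\Big]^{1+\alpha}.$$

Table 2: Valid values of $\kappa$, to be replaced by 1 if smaller. The products of the spectral norms in the network and in the MLP head are $\Pi$ and $\Pi_f$.

| Model | $\kappa$ |
|---|---|
| MLP or GCN | $4\zeta\Pi/\gamma$ |
| PersLay classifier, fixed filtration | $15\,\Pi_fN\sqrt h\,(1+\lVert W^\varphi\rVert/\tau)/\gamma$ |

For an MLP with unit spectral norms and $\|W_i\|_F^2=r$, the complexity in (1) has order $n^5hr\kappa^2\log(nh)$ when $\gamma\le\zeta$. Corollary 3 gives $n^3hr\kappa^2$. If $\bar s_{ij}\le j^{-a}$, it gives $\mathcal O_a(nh(n\kappa)^{1/a})$.

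**Applying the recipe to PersLay.** With sum aggregation, the complexity of Gaussian PersLay in [1, Corollary 1] is at least of order $N^2h^2\log h/\gamma^2$. Since $W^\varphi$ has two columns, it contributes $\mathcal O(h\log(2n\kappa))$ to $\Xi$. The diagram size thus enters only through a logarithm.

## 4 Compositional bounds

Theorem 1 has no side conditions to propagate through a model, so composition reduces to adding complexities.

**Lemma 2** (Composition). *Let $f_{\mathbf w}(x)=F_{\mathbf w_0}(g^1_{\mathbf w_1}(x),\dots,g^k_{\mathbf w_k}(x),x)$, with disjoint parameter blocks and each $g^j$ valued in a metric space. Suppose that on the training inputs:*

- *$g^j$ moves by at most $\varepsilon_j$ over $\mathcal N_{B^j}(\mathbf w_j)$;*
- *$F$ moves by at most $\gamma/\sqrt2$ when its $j$-th argument moves by at most $\varepsilon_j$ for each $j$ and its weights range over $\mathcal N_{B^0}(\mathbf w_0)$.*

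*Then, on the event of Theorem 1 for the 0-1 loss,*

$$m\,\mathrm{kl}_+(\hat L_{\mathcal S,\gamma},L_{\mathcal D,0})\le\sum_{j=0}^k\mathcal C(\mathbf w_j,B^j)+\log(1/\delta).$$

*Proof.* Training margins move by at most $\gamma$ on the product of the tolerance sets, so $\hat L^B\le\hat L_{\mathcal S,\gamma}$. The complexity is a sum over matrices. □

Metric-valued blocks include persistence diagrams. This lets us treat learnable filtrations [18], which [1] leaves to future work.

**Corollary 4** (GNNs with learnable persistence). *Let one GCN, without its final averaging, compute a scalar filtration, and let Gaussian PersLay vectorize its diagram. Concatenate the result with the output of a second GCN and apply an MLP. Let $\Pi_g,\Pi_c,\Pi_f$ be the products of the spectral norms in these three networks. Then Corollary 3 holds with*

$$\kappa=\max\Big\{1,\ \frac{15\,\Pi_f}\gamma\Big[\zeta\Pi_c+N\sqrt h\Big(1+\frac{\|W^\varphi\|+\sqrt d\,\zeta\Pi_g}\tau\Big)\Big]\Big\}.$$

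For mean or $k$-max aggregation, the number of vertices does not appear.

## 5 Related Works

**Perturbation bounds.** The recipe of [1] abstracts the PAC-Bayes analyses in [2, 3]. Yi et al. [4] use anisotropic Gaussian posteriors under a sensitivity condition on all inputs. Checking stability only on the sample is an idea of Nagarajan and Kolter [12] and Wei and Ma [11]. The worst training loss in a neighborhood appears in Foret et al. [13], whose bound also assumes that noise does not reduce the population loss.

**Spectral complexity.** Schatten-norm bounds are known for feedforward and convolutional networks [5] and for transformers [6]. Suzuki et al. [8] combine decay of weight and feature spectra in feedforward networks. The closest work to Theorem 2 is Li and Xu [7], who develop pointwise chaining and pay for learned feature subspaces through a prior. We adopt that idea of encoding the geometry. We do not verify their isomorphism condition; Corollary 2 shows that a bound of this form holds without it. The bounds of Bartlett et al. [9] and Shamir [10] exploit the layer structure of MLPs and are incomparable with ours.

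**Techniques.** Occam bounds, and lower bounds from independent errors, are classical [15]. Our clipping argument adapts Ossiander's adaptive truncation [14]. Her argument uses population brackets, while we have only empirical diameters. Lemmas 3 and 5 are analogues, for a prescribed spectrum, of entropy estimates for Schatten balls [16]. The stability argument for diagrams comes from [19].

## 6 Conclusion, Broader Implications, and Limitations

We have determined what a perturbation analysis can certify about a heterogeneous model in terms of the spectra of its weights and sensitivities. The resulting bounds can be evaluated on the training sample, and they add across sub-models.

The lower bounds use constructed models, so a particular architecture may admit a better bound. We prove no separate lower bound for Theorem 2. The universal constants are not optimized, and we report no experiments.

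## References

[1] K. Brilliantov, A. H. Souza, V. Garg. Compositional PAC-Bayes: Generalization of GNNs with persistence and beyond. NeurIPS, 2024.

[2] B. Neyshabur, S. Bhojanapalli, N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.

[3] R. Liao, R. Urtasun, R. Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. ICLR, 2021.

[4] X. Yi, G. Jin, X. Huang, S. Jin. Towards a unified PAC-Bayesian framework for norm-based generalization bounds. arXiv:2601.08100.

[5] A. Ledent, R. Alves, Y. Lei. Generalization bounds for rank-sparse neural networks. arXiv:2510.21945.

[6] M. Sakai, M. Imaizumi. Spectrum-adaptive generalization bounds for trained deep transformers. arXiv:2605.07297.

[7] S. Li, Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598.

[8] T. Suzuki, H. Abe, T. Nishimura. Compression based bound for non-compressed network. ICLR, 2020.

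[9] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.

[10] O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.

[11] C. Wei, T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. ICLR, 2020.

[12] V. Nagarajan, J. Z. Kolter. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. ICLR, 2019.

[13] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[14] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab., 1987.

[15] J. Langford. Tutorial on practical prediction theory for classification. JMLR, 2005.

[16] A. Hinrichs, J. Prochno, J. Vybíral. Entropy numbers of embeddings of Schatten classes. arXiv:1612.08105.

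[17] M. Carrière et al. PersLay: A neural network layer for persistence diagrams and new graph topological signatures. AISTATS, 2020.

[18] C. Hofer, F. Graf, B. Rieck, M. Niethammer, R. Kwitt. Graph filtration learning. ICML, 2020.

[19] D. Cohen-Steiner, H. Edelsbrunner, D. Morozov. Vines and vineyards by updating persistence in linear time. SoCG, 2006.

[20] R. Vershynin. *High-Dimensional Probability*. 2018.

[21] R. Horn, C. Johnson. *Topics in Matrix Analysis*. 1991.

[22] F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes*. 1977.

# A Proofs of the main theorems

We use four standard facts.

**(F1)** Let $\hat Y$ be the average of $m$ independent copies of $Y$, and let $x>0$. Each inequality below fails with probability at most $e^{-mx}$:

- $\mathrm{kl}_+(\hat Y,\mathbb EY)\le x$, if $Y\in[0,1]$ (Hoeffding);
- $\mathbb EY\le2\hat Y+2bx$, if $Y\in[0,b]$ (Chernoff);
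- $\mathbb EY-\hat Y\le\sqrt{2x\,\mathbb EY^2}+2bx$, if $|Y|\le b$ (Bernstein).

**(F2)** There is a universal $c_0\in(0,1/2]$ with the following property. A matrix with at most $h$ rows and columns, whose entries are independent, symmetric and bounded by $c_0/\sqrt h$, has norm at most $1/2$ with probability at least $3/4$ [20, Thm. 4.4.5].

**(F3)** $\prod_{j\le l}s_j(XY)\le\prod_{j\le l}s_j(X)s_j(Y)$ for every $l$ [21, Thm. 3.3.4].

**(F4)** $\mathbb P(\mathrm{Bin}(m,b)\le k)\ge e^{-m\,\mathrm{kl}_+(k/m,b)}/\sqrt{8k+1}$ for $0\le k<m$. For $b\ge k/m$, this follows from the estimate of binomial coefficients in [22, Ch. 10, Lemma 7]. For smaller $b$, it follows by monotonicity.

For a single $p\times q$ matrix, write $h=\max\{p,q\}$ and $\nu_j=p+q-2j+1$. For $j,k\le\min\{p,q\}$, the $\nu_j$ are positive, decreasing and at most $2h$, and

$$\sum_{j\le k}\nu_j=k(p+q-k)\ge kh.\tag4$$

**Lemma 3** (A code for matrices). *There is a universal $C_0\ge1$ such that, for all $p,q$, some countable set of matrices $Q\in\mathbb R^{p\times q}$ has lengths $|Q|\ge0$ with $\sum_Qe^{-|Q|}\le1$ and the following property. Every $W$ is within spectral distance 1 of some $Q$ with $|Q|\le(1+1/h)\Phi(C_0W)+2$.*

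*Proof.* Define a prior $\pi$ as follows. Draw $k\ge0$ with probability $2^{-k-1}$, and then independent integers $a_1,\dots,a_k\ge1$ with $\mathbb P(a_j=a)=2^{-a}$. Put $D=\mathrm{diag}(e^{a_j})$ and output $GDG'$. Here $G\in\mathbb R^{p\times k}$ and $G'\in\mathbb R^{k\times q}$ have independent centered Gaussian entries of variances $1/p$ and $1/q$.

We bound from below the mass $\pi_W$ of the closed ball of radius 3 around $W$. The prior is invariant under orthogonal maps on both sides, so assume $W$ is diagonal with entries $s_j$. Let $k=\#\{j:s_j>1\}$. If $k=0$, the atom at zero gives $\pi_W\ge1/2$. Otherwise condition on this $k$ and on $a_j=\lceil\log s_j\rceil$. Put $d_j=e^{a_j}$ for $j\le k$ and $d_j=1$ for $k<j\le p$.

*Left factor.* Consider $G=\binom{I_k}0+Z$, with $Z$ in the box $|Z_{ij}|\le(c_0/\sqrt p)\min\{1,d_i/d_j\}$. The box has volume

$$(2c_0/\sqrt p)^{pk}\exp\Big(-\sum_{j\le k}(p-2j+1)a_j\Big).$$

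The matrix $V$ with entries $Z_{ij}d_j/d_i$ has entries bounded by $c_0/\sqrt p$. By (F2), $\|V\|\le1/2$ on at least three quarters of the box. Throughout the box $\|G\|_F\le2\sqrt k$, so the Gaussian density is at least $(p/2\pi)^{pk/2}e^{-2pk}$. These $G$ therefore have probability at least $C^{-pk}\exp(-\sum_j(p-2j+1)a_j)$.

Split $V$ into its first $k$ rows $V_1$ and the remaining rows $V_2$. With $M=I+V_1$,

$$GD=\binom{DM}{V_2},\qquad\|M^{-1}\|\le2,\qquad|\det M|\le(3/2)^k.$$

*Right factor.* Fix such a $G$, and let $A$ consist of the first $k$ rows of $W$. Consider $G'=M^{-1}D^{-1}(A+Y)$, where $|Y_{ij}|\le c_0/\sqrt q$ and $\|Y\|\le1/2$. By (F2), this set has volume at least

$$\tfrac34(2c_0/\sqrt q)^{kq}(2/3)^{kq}\exp\Big(-q\sum_ja_j\Big).$$

On it $\|G'\|\le3$, so the density is at least $(q/2\pi)^{kq/2}e^{-9kq/2}$. Its probability is thus at least $C^{-kq}\exp(-q\sum_ja_j)$. Moreover $GDG'=\binom{A+Y}{V_2G'}$, and the last $p-k$ rows of $W$ have norm at most 1. Hence $\|GDG'-W\|\le\frac12+\frac32+1=3$.

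Including the probability of $(k,a_1,\dots,a_k)$ gives

$$-\log\pi_W\le\log2+\sum_{j\le k}(\nu_j+1)a_j+Ck(p+q).$$

Both $\nu_j$ and $a_j$ are nonincreasing, so Chebyshev's sum inequality and (4) give $\sum a_j\le h^{-1}\sum\nu_ja_j$. Also $k(p+q)\le2\sum_{j\le k}\nu_j$ and $a_j\le1+\log s_j$. Therefore $-\log\pi_W\le\log2+(1+1/h)\Phi(CW)$.

*Discretization.* Put $|W|=\lceil-\log\pi_W\rceil$. For $l=0,1,\dots$, enlarge the current set to a maximal subset of $\{W:|W|\le l\}$ with pairwise distances greater than 6. The balls of radius 3 around the selected points are disjoint and have positive mass. So the set is countable and $\sum e^{-|Q|}\le1$. Every $W$ is within distance 6 of a selected $Q$ with $|Q|\le|W|$. Rescaling by 6 finishes the proof. □

**Lemma 4** (Cells). *There is a countable family of sets $E\subseteq\Theta$, independent of the sample, with lengths $|E|\ge0$ and $\sum_Ee^{-|E|}\le1$. For every $\mathbf w\in\Theta$ and every $B$, some $E$ satisfies $\mathbf w\in E\subseteq\mathcal N_B(\mathbf w)$ and $|E|\le\mathcal C(\mathbf w,B)$.*

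*Proof.* It suffices to treat one matrix. We then take products, add lengths and intersect with $\Theta$.

For $z\in\mathbb Z$ and codewords $Q_1\in\mathbb R^{q\times q}$, $Q_2\in\mathbb R^{p\times q}$ from Lemma 3, define

$$E=\{W':\|2^{z+2}W'(I+Q_1/2)-Q_2\|\le1\},\qquad|E|=2\log(3+|z|)+|Q_1|+|Q_2|.$$

Since $\sum_z(3+|z|)^{-2}<1$, we have $\sum_Ee^{-|E|}\le1$.

Given $W$ and $B$, put $\sigma_j=12C_0s_j(W)$ and $b_j=s_j(B)$, both extended by zeros. Let $k=\#\{j:\sigma_jb_j>1\}$. If $k\ge1$, take $t=\min\{b_k,1/\sigma_{k+1}\}$, so that

$$b_{k+1}\le t\le b_k,\qquad1/\sigma_k\le t\le1/\sigma_{k+1}.$$

If $k=0$, let $t$ be the point of $[b_1,1/\sigma_1]$ nearest to 1. In both cases $|\log t|\le\log_+\sigma_1+\log_+b_1$. Take $z=\lceil\log_2t\rceil$.

Let $\bar B$ have the eigenvectors of $B$ and eigenvalues $\max\{b_j/t,1\}$. Let $Q_1$ encode $2(\bar B-I)$ and put $M=I+Q_1/2$. Since $\|\bar B^{-1}\|\le1$, we have $M=\bar B(I+X)$ with $\|X\|\le1/2$. Let $Q_2$ encode $2^{z+2}WM$. Then $W\in E$. For $W'\in E$ and $U=W'-W$,

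$$\|UB\|\le t\|U\bar B\|\le2t\|UM\|\le2t\cdot2^{-z-1}\le1.$$

It remains to bound the lengths. We have $s_j(C_02^{z+2}WM)\le s_j(12C_0W\cdot t\bar B)$. For a nonincreasing sequence $x_j\ge0$,

$$\sum_{j\le l}\log_+x_j=\max_{0\le l'\le l}\log\prod_{j\le l'}x_j.$$

So (F3) and summation by parts give

$$\Phi(C_02^{z+2}WM)\le\sum_j\nu_j\log_+\big(\sigma_j\max\{b_j,t\}\big)=\Phi(12C_0W,B).$$

The equality holds because $b_j\ge t$ for $j\le k$, while $b_j\le t$ and $\sigma_jt\le1$ for $j>k$. Thus $|Q_2|\le(1+1/h)\Phi(CW,B)+2$.

If $B$ is a multiple of the identity, then $\bar B=I$ and $|Q_1|\le2$. In general, $s_j(\bar B-I)\le b_j/t\le\sigma_jb_j$ for $j\le k$, and the other singular values vanish. Since $2q-2j+1\le2\nu_j$ for $j\le k$, we get $|Q_1|\le4\Phi(CW,B)+2$. Finally, $2\log(3+|z|)+4\le C\log\log(3+\|W\|+\|B\|)$. □

**Proof of Theorem 1.** For a nonempty cell $E$, choose $\mathbf v_1,\mathbf v_2,\ldots\in E$ with $L(\mathbf v_l)\uparrow\sup_EL$. This choice does not depend on the sample. Put $x=|E|+\log(1/\delta)$, and suppose $m\,\mathrm{kl}_+(\sup_E\hat L,\sup_EL)>x$. By monotonicity and lower semicontinuity, $m\,\mathrm{kl}_+(\hat L(\mathbf v_l),L(\mathbf v_l))>x$ for all large $l$. By (F1) and Fatou's lemma, this has probability at most $e^{-x}$.

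A union bound shows that, with probability at least $1-\delta$, it happens for no cell. For the cell given by Lemma 4, $L(\mathbf w)\le\sup_EL$ and $\sup_E\hat L\le\hat L^B(\mathbf w)$. The claim follows by monotonicity. □

**Proof of Theorem 2.** Write $\mathbb E$ and $\hat{\mathbb E}$ for population and sample means.

*Objects fixed before sampling.* A chain is a sequence of cells $\sigma=(E_1,\dots,E_j)$, $j\ge1$, with nonempty intersection $E_\sigma$. Put

$$x_\sigma=\frac{\sum_{i\le j}(|E_i|+1)+\log(2/\delta)}m,\qquad t_\sigma=\frac{2^{-j}}{\sqrt{x_\sigma}}.$$

Let $\phi_\sigma$ be the loss function of a fixed element of $E_\sigma$, and let $\phi_\emptyset=0$. Let $\sigma^-$ be $\sigma$ without its last cell, and let $g_\sigma$ be $\phi_\sigma-\phi_{\sigma^-}$ clipped to $[-t_\sigma,t_\sigma]$. Define

$$v_\sigma=\sup_{\mathbf w\in E_\sigma}\mathbb E\min\{|\ell_{\mathbf w}-\phi_\sigma|,t_\sigma\}^2,$$

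and let $Y_\sigma$ be one of these integrands with $\mathbb EY_\sigma\ge v_\sigma/2$.

We have $2\sum_\sigma e^{-mx_\sigma}\le\delta\sum_{j\ge1}e^{-j}<\delta$. By (F1), with probability at least $1-\delta$ every chain satisfies

$$\mathbb EY_\sigma\le2\hat{\mathbb E}Y_\sigma+2\cdot4^{-j},\qquad(\mathbb E-\hat{\mathbb E})g_\sigma\le\sqrt{2x_\sigma\mathbb Eg_\sigma^2}+2t_\sigma x_\sigma.\tag5$$

*The increments.* Fix $\mathbf w$ and $\alpha$. We may assume that $\alpha\le1/4$ and that the integral is finite. Choose $J\ge1$ with $2^{-J-2}<\alpha\le2^{-J-1}$. For each $j\le J$, Lemma 4 gives a cell $E_j\ni\mathbf w$ with $|E_j|\le\mathcal C_{\mathbf w}(2^{-j})+1$ on which $\|\ell_{\mathbf w'}-\ell_{\mathbf w}\|_{\mathcal S}\le2^{-j}$.

Use the index $j$ for the objects attached to $(E_1,\dots,E_j)$, and set $\phi_0=0$, $t_0=\infty$, $v_0=1$. Since $x_j$ increases, $t_{j+1}\le t_j/2$. The triangle inequality gives $\hat{\mathbb E}Y_j\le4\cdot4^{-j}$, so (5) gives $v_j\le20\cdot4^{-j}$.

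The function $\phi_j$ comes from an element of $E_1\cap\dots\cap E_{j-1}$, and $t_j\le t_{j-1}$. Hence $\mathbb Eg_j^2\le v_{j-1}$, and (5) yields

$$(\mathbb E-\hat{\mathbb E})g_j\le15\cdot2^{-j}\sqrt{x_j}.\tag6$$

*The remainder.* Put $R=\ell_{\mathbf w}-\sum_{j\le J}g_j$, $\Delta_j=|\ell_{\mathbf w}-\phi_j|$ and $D_j=\min\{\Delta_j,t_j\}$. At a given data point, let $s$ be the least $j\in\{0,\dots,J-1\}$ with $\Delta_j>t_{j+1}/2$, or $s=J$ if there is none. We claim $|R|\le6D_s$.

For $1\le j<s$, we have $|\phi_j-\phi_{j-1}|\le\Delta_j+\Delta_{j-1}\le t_j$, so $g_j$ is not clipped. Therefore

$$R=(\ell_{\mathbf w}-\phi_s)+(\phi_s-\phi_{s-1}-g_s)-\sum_{j>s}g_j,$$

where the middle term is absent if $s=0$. That term has size at most $(\Delta_s+\Delta_{s-1}-t_s)_+\le\Delta_s$. The last sum is empty or has size at most $2t_{s+1}\le4\Delta_s$. So $|R|\le6\Delta_s$.

If $s\ge1$, we also have $R=(\ell_{\mathbf w}-\phi_{s-1})-\sum_{j\ge s}g_j$, which gives $|R|\le t_s/2+2t_s$. This proves the claim.

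If $s<J$, then $D_s>t_{s+1}/2$. Hence, at every data point,

$$|R|\le6D_J+12\sum_{j=0}^{J-1}D_j^2/t_{j+1}.$$

Now $\mathbb ED_j^2\le v_j\le20\cdot4^{-j}$ and $\hat{\mathbb E}D_j^2\le4^{-j}$. Together with (6), this gives

$$L(\mathbf w)-\hat L(\mathbf w)\le C\Big(2^{-J}+\sum_{j\le J}2^{-j}\sqrt{x_j}\Big).$$

Put $y_i=(\mathcal C_{\mathbf w}(2^{-i})+2+\log(2/\delta))/m$. Then $\sqrt{x_j}\le\sum_{i\le j}\sqrt{y_i}$, so the last sum is at most $2\sum_{i\le J}2^{-i}\sqrt{y_i}$. Since $\mathcal C_{\mathbf w}$ is nonincreasing, the $i$-th term is at most a constant times the integral over $[2^{-i-1},2^{-i}]$. Finally, $2^{-J}<4\alpha$. □

The next lemma is the converse of Lemma 3.

**Lemma 5.** *For every $W^\circ$ there is a probability measure on $\{W:s_j(W)\le s_j(W^\circ)\text{ for all }j\}$ that gives every spectral ball of radius $\rho$ mass at most $\exp(-\Phi(W^\circ/(C\rho)))$, for all $\rho>0$.*

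*Proof.* Assume $W^\circ\ne0$, and let $D=\mathrm{diag}(s_1,\dots,s_t)$ hold its nonzero singular values. Start from rectangular identity matrices $A\in\mathbb R^{p\times t}$ and $R\in\mathbb R^{t\times q}$. Add independent uniform variables on $[-c_0/\sqrt h,c_0/\sqrt h]$ below the diagonal of $A$, and on and above the diagonal of $R$. By (F2), $\|A\|,\|R\|\le3/2$ with probability at least $1/2$. The law of $ADR/3$ conditioned on this event has the required support.

Before conditioning, expose row 1 of $R$, column 1 of $A$, row 2 of $R$, and so on.

- For $b\ge j$, the entry $(ADR)_{jb}$ is $s_jR_{jb}$ plus a function of earlier variables.
- For $a>j$, the entry $(ADR)_{aj}$ is $s_jR_{jj}A_{aj}$ plus such a function, and $R_{jj}\ge1/2$.

Each of these $\nu_j$ entries has conditional density at most $\sqrt h/(c_0s_j)$. So for $1\le k\le t$, the $\nu=\sum_{j\le k}\nu_j$ entries in the first $k$ rows or columns have joint density at most $\prod_{j\le k}(\sqrt h/(c_0s_j))^{\nu_j}$.

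If $ADR/3$ lies in a given ball of radius $\rho$, these entries lie in a Euclidean ball of radius $3\rho\sqrt{2k}$. By (4), its volume is at most $(36\pi ek\rho^2/\nu)^{\nu/2}\le(18\rho/\sqrt h)^\nu$. Conditioning costs a factor of at most 2, so the mass is at most $\prod_{j\le k}(36\rho/(c_0s_j))^{\nu_j}$. Take $k=\#\{j:s_j>36\rho/c_0\}$; the case $k=0$ is trivial. □

**Proof of Theorem 3.** *A common step.* Let $P$ be a finite set of weights. An input is a random subset $x\subseteq P$ containing each element independently with probability $b$. Choose $b$ so that $\mathbb P(\mathrm{Bin}(m,b)\le k)=2\delta/|P|$.

Suppose that each $\mathbf w\in P$ errs exactly when $\mathbf w\in x$. Then all of them have population error $b$, and their error counts are independent. Some count is at most $k$ with probability at least $1-e^{-2\delta}>\delta$. By (F4),

$$m\,\mathrm{kl}_+(k/m,b)\ge\log|P|+\Delta.\tag7$$

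*Part (a).* Consider one layer, with $s_j=s_j(W^\circ)$ and $b_j=s_j(B^\circ)$. For $\varepsilon\le1$, the unit sphere of $\mathbb R^l$ has at least $\varepsilon^{-(l-1)}$ points at mutual distances greater than $\varepsilon$. Indeed, a maximal such set projects to an $\varepsilon$-cover of the unit ball of $\mathbb R^{l-1}$.

Choose orthonormal vectors $u_1,\dots,u_{\min\{p,q\}}\in\mathbb R^h$ in turn. If $s_jb_j>2$, let $u_j$ range over such a set with $\varepsilon=\sqrt{2/(s_jb_j)}$ in the orthogonal complement of its predecessors. Otherwise allow one choice. Let $U$ have columns $u_j$. By Chebyshev's sum inequality and $h\ge2$, the logarithm of the number of matrices $U$ is at least

$$\frac12\sum_j(h-j)\log_+\frac{s_jb_j}2\ge\frac h8\sum_j\log_+\frac{s_jb_j}2\ge\frac1{16}\Phi(W^\circ/2,B^\circ).$$

Let two such matrices first differ in column $j$.

- If $p\ge q$, put $W=U\,\mathrm{diag}(s)$ and $B=\mathrm{diag}(b)$. Then $\|(W'-W)B\|\ge s_jb_j\|u_j'-u_j\|>1$.
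- If $p<q$, put $W=\mathrm{diag}(s)U^\top$, and choose $B$ with the spectrum of $B^\circ$ and $Bu_l=b_lu_l$ for all $l$. Then $|e_j^\top(W'-W)Bu_j|=s_jb_j\|u'_j-u_j\|^2/2>1$.

Let $P$ be the product of these sets over the layers. With its own $B$, each $\mathbf w\in P$ has $\mathcal N_B(\mathbf w)\cap P=\{\mathbf w\}$. Take $\ell_{\mathbf w}(x)=\mathbf 1(\mathbf w\in x)$. Then $\hat L^B=\hat L$ on $P$, and (7) applies.

*Part (b).* Define the norm

$$\|\mathbf u\|_*=\max\Big\{\gamma^{-1}\sum_i\lambda_i\|U_i\|,\ \max_i\|U_i\|/r_i\Big\}.$$

If $\|\mathbf u\|_*\le5$, the integers $t_i=\lfloor n\lambda_i\|U_i\|/(5\gamma)\rfloor$ sum to at most $n$. There are at most $\binom{2n}n\le4^n$ such vectors. The radii $\rho_i=\min\{r_i,(t_i+1)\gamma/(2n\lambda_i)\}$ lie in $\mathcal R$, and $\|U_i\|\le10\rho_i$.

Let $H$ be the infimum in the statement, with $C$ ten times the constant of Lemma 5. Under the product of the measures from that lemma, every $*$-ball of radius 5 has mass at most $4^ne^{-H}$. Let $P$ be a maximal subset of the compact set $\{\mathbf w\preceq\mathbf w^\circ\}$ with mutual $*$-distances greater than 5. The balls of radius 5 around $P$ cover that set, so $\log|P|\ge H-n\log4$.

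Give every input the first label, and put

$$f_{\mathbf w}(x)=\tfrac12\big(M_x(\mathbf w),-M_x(\mathbf w)\big),\qquad M_x(\mathbf w)=2\gamma\min\{1,(\mathrm{dist}_*(\mathbf w,x)-2)_+\},$$

where the distance to the empty set is infinite. The margin is $M_x$, and $\sqrt2\|f_{\mathbf w'}(x)-f_{\mathbf w}(x)\|=|M_x(\mathbf w')-M_x(\mathbf w)|$. For $\mathbf w\in P$, the margin is $0$ if $\mathbf w\in x$ and $2\gamma$ otherwise. So (7) gives the stated inequality.

For $\mathbf w\in P$, the function $M_x$ is constant on the $*$-ball of radius 2 around $\mathbf w$. If all $\|U_i\|\le r_i$ and $\|\mathbf u\|_*>2$, then $\sum_i\lambda_i\|U_i\|>2\gamma$, which exceeds any change of $M_x$. This proves (2) on $P$. Elsewhere, (2) holds with a fixed multiple of $\lambda$, because $M_x$ is $2\gamma$-Lipschitz for $\|\cdot\|_*$.

It remains to arrange (R1)–(R4). Choose $\Lambda$ so large that $\eta_i=\lambda_ir_i/(\sqrt2\Lambda)\le1$, and put $S_i=\sqrt2\Lambda/\lambda_i$. Choose $T_0$ large enough for (R3), and put $C_2=\Lambda/T_0$. Let $T=T_0$ on $P$, and let $T$ be a sufficiently large multiple of $T_0$ elsewhere. Then (R2) and (R3) hold. Since $f$ is bounded, (R1) and (R4) hold for large $C_1$. □

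# B Perturbation analysis

**Networks.** Let $|z|$ denote either $\|z\|_F/\sqrt{|V|}$ or $\max_v\|z_v\|/\sqrt{d_v}$, where $z_v$ is a row and $d_v$ is the degree with self-loop. In both norms the activations are nonexpansive and $|zW^\top|\le\|W\||z|$. The map $P_G$ is nonexpansive as well. For the second norm, this holds because $(P_Gz)_v/\sqrt{d_v}$ is an average of vectors $z_u/\sqrt{d_u}$.

Replace the layers one at a time from last to first, and then replace the input. This gives

$$|z_n'-z_n|\le\sum_i\Big(\prod_{l>i}\|W_l'\|\Big)|P_Gz_{i-1}U_i^\top|+\Big(\prod_l\|W'_l\|\Big)|z_0'-z_0|.\tag8$$

Let $\Pi=\prod_i\|W_i\|$, and suppose $\sum_i\|U_i\|/\|W_i\|\le\theta\le1$. Then $\prod_i(1+\|U_i\|/\|W_i\|)\le e$, so

$$|z_n|\le\Pi|z_0|,\qquad|z_n'-z_n|\le e\Pi\big(\theta|z_0|+|z_0'-z_0|\big).\tag9$$

The first norm dominates the norm of the average row. Since $\sqrt2e<4$, this proves the first line of Table 2.

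For (3), let $\hat\Sigma_i$ be the sample average of $(P_Gz_{i-1})^\top(P_Gz_{i-1})/|V|$. In the first norm, the root mean square of $|P_Gz_{i-1}U_i^\top|$ is $\|U_i\hat\Sigma_i^{1/2}\|_F$. Minkowski's inequality applied to (8) gives (3).

**Diagrams.** The segment from $g$ to $g'$ splits into finitely many closed pieces, on each of which one vertex ordering is valid. On a piece, each point $(g(u),g(v))$ moves at speed at most $\|g'-g\|_\infty$ in the maximum norm. Composing these matchings gives a bijection of the diagrams that moves each point by at most $\|g'-g\|_\infty$.

**PersLay.** The Gaussian is $1/(\tau\sqrt e)$-Lipschitz in $t_j-p$. Each aggregation is $N$-Lipschitz in the maximum norm. So the PersLay vector has norm at most $N\sqrt h$, and it changes by at most

$$N\sqrt h\,\big(\|g'-g\|_\infty+\|U^\varphi\|\big)/\tau.\tag{10}$$

# C Proofs of corollaries

**Corollary 1.** Apply Theorem 1 to the 0-1 loss with $B_i=I/\rho_i$. By (2), training margins move by at most $\gamma$ on $\mathcal N_B(\mathbf w)$. Hence $\hat L^B\le\hat L_{\mathcal S,\gamma}$. □

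**Corollary 2.** Let $k_i=\#\{j:4nR_is_j(F_i)>\varepsilon\}$, and let $F_i'$ keep the top $k_i$ eigenvalues of $F_i$. Put $B_i=2n\sqrt{k_i}\,F_i'/\varepsilon$. On $\mathcal N_B(\mathbf w)$,

$$\|U_iF_i\|_F\le\sqrt{k_i}\,\|U_iF_i'\|+2R_i\|F_i-F_i'\|\le\varepsilon/n,$$

so $\mathcal C_{\mathbf w}(\varepsilon)\le\mathcal C(\mathbf w,B)$. Since $s_j(W_i)\le R_i/\sqrt j$,

$$\Phi(CW_i,B_i)\le2h_i\sum_{j\le k_i}\Big[\log_+\frac{2CnR_is_j(F_i)}\varepsilon+\frac12\log\frac{k_i}j\Big].$$

We have $\sum_{j\le k_i}\log(k_i/j)\le k_i$. By the definition of $k_i$, this term is absorbed by enlarging $C$. □

**Corollary 3.** Take $\theta_i>0$ with $\sum_i\theta_i=1/\kappa$, and put $\rho_i=\theta_i\|W_i\|$ and $B_i=I/\rho_i$. Stability gives $\hat L^B\le\hat L_{\mathcal S,\gamma}$, and

$$\Phi(CW_i/\rho_i)\le2h_i\sum_j\log_+(C\bar s_{ij}/\theta_i).$$

The $i$-th doubly logarithmic term exceeds the stated one by at most $\log(1/\theta_i)$, which the summand $j=1$ absorbs.

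The choice $\theta_i=1/(n\kappa)$ gives the first expression. For the second, use $\log_+x\le x^\alpha/\alpha$ and take $\theta_i$ proportional to $(h_i\sum_j\bar s_{ij}^{\,\alpha})^{1/(1+\alpha)}$. □

**Corollary 4.** Let $\theta\le1$ bound the sum of all relative perturbations. By (9) in the second norm, $\|g'-g\|_\infty\le e\sqrt d\,\zeta\Pi_g\theta$. By (9) and (10), the input to the head has norm at most $\zeta\Pi_c+N\sqrt h$, and it changes by at most

$$\theta\Big[e\zeta\Pi_c+N\sqrt h\,\big(e\sqrt d\,\zeta\Pi_g+\|W^\varphi\|\big)/\tau\Big].$$

Apply (9) to the head and use $\sqrt2\,e(e+1)<15$. Omitting both GCNs gives the second line of Table 2. □

# D Comparing bounds with prior works

We show that Corollary 1 implies (1) for $m\ge2$, $nh\ge2$ and $\gamma\le1$. The restriction on $\gamma$ is needed because (1) also divides its confidence term by $\gamma^2$.

Put $A=C_1T/\gamma$. If $A\le1/\sqrt2$, then (R1) gives $\hat L_{\mathcal S,\gamma}=1$ and there is nothing to prove. Otherwise take all $\rho_i$ equal to $\rho=\gamma\bar\eta/(2C_1\beta)$. Since $\beta\ge T/S_i$, we have $\rho\le\eta_iS_i$. By (R4), $\sum_i\lambda_i\rho=\sqrt2C_2\beta\rho\le\gamma$. So this choice lies in $\mathcal R$.

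Let $X=\max\{1,\|\mathbf w\|\}/\rho$. The main term under the root in (1) is $X^2h\log(nh)/(4m)$. By $\log_+x\le x^2$,

$$\sum_i\Phi(CW_i/\rho)\le ChX^2,$$

which is smaller by a factor of order $\log(nh)$.

The doubly logarithmic terms sum to at most $Cn\log(5X\max\{1,\rho\})$. Put $t=n^{-1}\log_+(1/C_1)$. By (R3) and $T\le A/C_1$,

$$X\ge1/\rho\ge2nA^{1-1/n}C_1^{1/n}\ge ne^{-t}.$$

In particular $n\log_+\rho\le nt$. If $X\ge n^{3/4}$, then $n\log(5X)\le CX^2$. Otherwise $t\ge\frac14\log n$, and $n\log(5X)\le C(1+nt)$. These terms are therefore $\mathcal O(X^2+1+\log_+(1/C_1))$, and Pinsker's inequality gives (1). □
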